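# Superquadratic Convergence of Inexact Levenberg-Marquardt Methods under Local Error Bound and Second-Order Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact Levenberg-Marquardt method (ILMM) for $F(x)=0$ evaluates $F$ and its Jacobian once per iteration. Dan, Yamashita and Fukushima proved its superlinear convergence under a local error bound and a Lipschitz Jacobian. To our knowledge, the best order established in this setting is two. We exceed order two for smoother $F$, with no additional evaluations and still allowing nonisolated solutions.

Our first method corrects the Jacobian using earlier Jacobians. It is locally quadratically convergent under the usual assumptions. Suppose in addition that $F''$ is Hölder continuous with a known exponent $\nu\in(0,1]$ and that the linear systems are solved accurately enough. Then the convergence is Q-superquadratic, and the R-order is at least the root $\tau>2$ of $\tau^{q+1}=2\tau^q+\nu$, where $q$ is the rank of the Jacobian at the solution. No deterministic method that evaluates $F$ and $F'$ at one common point per iteration can guarantee a higher R-order on this class. None can guarantee more than two if the Jacobian is only Lipschitz.

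The order $\tau$ tends to two as $q$ grows. Our second method, of King-Werner type, evaluates the Jacobian at a shifted point and solves two linear systems inexactly. If $F''$ is Lipschitz, its local R-order is at least $1+\sqrt2$ for every rank. No deterministic method that alternates evaluations of $F$ and $F'$ can guarantee a larger order independent of the rank.

## 1 Introduction

The subject of this paper is the system of nonlinear equations

$$F(x)=0, \tag{1.1}$$

with $F:\mathbb R^n\to\mathbb R^m$ continuously differentiable. Its solution set is denoted by $X^*$. We require neither $m=n$ nor that solutions be isolated.

The inexact Levenberg-Marquardt method (ILMM) sets $x^{k+1}=x^k+d^k$, where

$$\left(A_k^TA_k+\mu_kI\right)d^k=-A_k^TF(x^k)+r^k. \tag{1.2}$$

Here $A_k=F'(x^k)$, the parameter $\mu_k$ is positive, and $r^k$ is the residual left by the linear solver. Its local theory rests on the Lipschitz continuity of $F'$ and on the error bound

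$$\gamma\operatorname{dist}(x,X^*)\le\|F(x)\| \tag{1.3}$$

near a solution $x^*$, where $\gamma>0$.

Yamashita and Fukushima [22] proved quadratic convergence of the exact method with $\mu_k=\|F(x^k)\|^2$. Dan [4, Theorem 2.1], in work published with Yamashita and Fukushima [5], treated $\mu_k=\|F(x^k)\|^\delta$ with $0<\delta\le2$. That theorem states that $\operatorname{dist}(x^k,X^*)\to0$ superlinearly if $\|r^k\|/\mu_k=o(\operatorname{dist}(x^k,X^*))$. The rate is quadratic if $\delta=2$ and $\|r^k\|=O(\|F(x^k)\|^4)$ [4, Theorem 2.2].

These results have been refined several times. Fan and Yuan [9] obtained quadratic convergence of the exact iterates for $1\le\delta\le2$. Fischer, Shukla and Wang [10] showed that $\delta=1$ and $\|r^k\|=O(\|F(x^k)\|^2)$ suffice for order two. Fan and Pan [8] expressed the order in terms of the exponents of $\mu_k$ and $r^k$. Wang and Fan [18] and Symoens, Rahimi and Ahookhosh [16] allowed Hölderian error bounds and Jacobians. All these orders are at most two. Fan's multi-step methods [6, 7] reach order $p+1$, but they evaluate $F$ at $p$ points per iteration.

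We ask which order can be guaranteed under (1.3) with one value of $F$ and one Jacobian per iteration. Let $q=\operatorname{rank}F'(x^*)\ge1$. For $0\le\nu\le1$, let $\tau=\tau(q,\nu)\ge2$ be the positive root of

$$\tau^{q+1}=2\tau^q+\nu. \tag{1.4}$$

We say that a sequence has R-order at least $t$ if its error is at most $\exp(-ct^k)$ for some $c>0$ and all large $k$. For deterministic methods, we obtain the following worst-case answers.

| Smoothness | Evaluation of $F$ and $F'$ | Best R-order | Theorems |
|---|---|---|---|
| $F'$ Lipschitz | at the same point | $2$ (known to be attained) | 2.1, 4.1 |
| $F''$ Hölder with exponent $\nu>0$ | at the same point | $\tau(q,\nu)>2$ | 2.1, 4.1 |
| $F''$ Lipschitz | alternately, at any points | $1+\sqrt2$, among orders valid for all $q$ | 3.1, 4.2 |

Each order is attained by iterations of the form (1.2) with suitable $A_k$ and $\mu_k$. The tolerances on $r^k$ are no stricter than the one used for order two in [4]. The first row shows that some smoothness beyond that of [4] is necessary for a higher R-order. For $\nu=1$ and $q=1,2,3$, the values of $\tau$ are about $2.414$, $2.206$ and $2.107$. In general $\tau-2<2^{-q}$, so the second row matters mainly for small rank. The gain in the third row does not depend on the rank.

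Several ingredients come from earlier work. For one equation in one unknown, two evaluations give at most order two without memory (see Colbrook [3] for the general Kung-Traub bound), while memory raises the order [17]. In several variables, Woźniakowski [21] showed that memory does not raise the order of stationary methods, for a notion of order that admits badly placed earlier points. Likewise, the classical order of the multivariate secant method, the root of $t^{n+1}=t^n+1$, is proved for points in general position [14]. We make no assumption on the position of the iterates. Instead we bound the product of the gains over all iterations by a determinant, a device known from least squares estimation [12].

The weights in our first method are a regularized form of Anderson's [1]. Estimating higher derivatives from past data is the idea behind tensor methods [15] and higher-order secant updates [19]. Our second method adapts the iteration of King [11] and Werner [20], who obtained order $1+\sqrt2$ at nonsingular solutions. There, our contribution is the extension to (1.3) with inexact solves, and the lower bound. Both lower bounds use a resisting oracle in the sense of [13].

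Section 2 presents the first method and the main theorem. Section 3 treats the second method, and Section 4 proves the lower bounds. Section 5 lists limitations and open questions.

## 2 Local Convergence

In this section $F$ and $F'$ are evaluated only at the iterates. We use Euclidean norms and the norms they induce. By $\bar x$ we denote a point of $X^*$ nearest to $x$. The letter $C$ stands for positive constants that may change from line to line but never depend on the iteration index.

We begin with the hypotheses of [4].

**Assumption 2.1**

(i) The system (1.1) has a solution $x^*$.

(ii) $F'$ is Lipschitz continuous with constant $L>0$ on a ball $B(x^*,b_1)$.

(iii) The error bound (1.3) holds on $B(x^*,b_1)$.

In [4], (ii) takes the form $\|F'(y)(x-y)-F(x)+F(y)\|\le c_1\|x-y\|^2$. The two forms are equivalent after shrinking the ball. Indeed, applying this inequality to the pairs $(x+h,x)$, $(x+h,y)$ and $(x,y)$ with $\|h\|=\|x-y\|$ gives (ii) with $L=6c_1$.

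The first lemma is essentially known; see Behling and Iusem [2].

**Lemma 2.1** *Let Assumption 2.1 hold and let $2\|x-x^*\|<\min\{b_1,\gamma/L\}$. Then $F'(\bar x)$ has rank $q$, its nonzero singular values are at least $\gamma$, and*

$$\bar x-x=F'(\bar x)^Ty\quad\text{for some } y \text{ with }\|y\|\le\|F(x)\|/\gamma^2 .$$

**Proof:** Let $z$ be a solution in the interior of $B(x^*,b_1)$, and let $v$ be a unit vector orthogonal to $\ker F'(z)$. For small $t>0$, let $z_t$ be a solution nearest to $z+tv$. Then $\|z_t-z\|\le2t$, so $F'(z)(z_t-z)=O(t^2)$ and hence $v^T(z_t-z)=O(t^2)$. Thus $\operatorname{dist}(z+tv,X^*)\ge t-O(t^2)$, and (1.3) gives $\|F'(z)v\|\ge\gamma$.

This applies to $z=x^*$ and to $z=\bar x$, because $\|\bar x-x^*\|\le2\|x-x^*\|$. Since $\|F'(\bar x)-F'(x^*)\|<\gamma$, the two matrices have the same rank by Weyl's inequality.

Finally, let $v\in\ker F'(\bar x)$. By (1.3), there are solutions of the form $\bar x+tv+O(t^2)$ for both signs of $t$. None is nearer to $x$ than $\bar x$, so $v^T(\bar x-x)=0$. Hence $\bar x-x$ lies in the range of $F'(\bar x)^T$. The bound on $y$ follows from $\|\bar x-x\|\le\|F(x)\|/\gamma$. □

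If $q=0$, the lemma shows that every point near $x^*$ is a solution. We therefore assume $q\ge1$. Next we estimate a step computed with an arbitrary matrix close to the Jacobian. The splitting of singular values follows [9].

**Lemma 2.2** *In the setting of Lemma 2.1, put $e=\|F(x)\|$ and $s=\bar x-x$. Let $A$ satisfy $\alpha:=\|A-F'(\bar x)\|\le\gamma/2$, and put $\xi=F(x)+As$. If $\mu>0$ and $(A^TA+\mu I)d=-A^TF(x)+r$, then*

$$\|d-s\|\le C(\mu+\alpha)\left(e+\frac{\|\xi\|}{\mu}\right)+\frac{\|r\|}{\mu}, \tag{2.1}$$

$$\|F(x)+Ad\|\le\|\xi\|+C(\mu+\alpha^2)e+C(\mu+\alpha)\frac{\|r\|}{\mu}, \tag{2.2}$$

*where $C$ depends only on $\gamma$.*

**Proof:** Let $R=(A^TA+\mu I)^{-1}A^T$ and $N=\mu(A^TA+\mu I)^{-1}$. Each singular value of $A$ is either at least $\gamma/2$ or at most $\alpha$, so $\mu\|R\|\le C(\mu+\alpha)$. The matrices $N$, $AR$ and $I-AR$ have norm at most one. By Lemma 2.1, $s=A^Ty+v$ with $\|y\|\le Ce$ and $\|v\|\le C\alpha e$. Using $RA=I-N$ and $AN=\mu R^T$, we find

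$$\begin{aligned}
d-s&=-R\xi-\mu Ry-Nv+Nr/\mu,\\
F(x)+Ad&=(I-AR)\xi-\mu ARy-\mu R^Tv+R^Tr .
\end{aligned}$$

Taking norms gives both estimates. □

**Remark 2.1** Take $A=F'(x)$, $\mu=e^\delta$ with $0<\delta\le2$, and $\|r\|=O(\mu e)$. The lemma gives $\|d\|=O(e)$ and $\|F(x+d)\|=O(e^{1+\delta}+e^2)$. This recovers the rates in Theorems 2.1 and 2.2 of [4], and the result of [10] quoted above.

To pass order two, we want $A_k$ to approximate the mean of $F'(x^k)$ and $F'(x^{k+1})$, as in Halley's method. Each earlier step removed almost all of $F(x^j)$ and changed the Jacobian by a known amount. We therefore fit $F(x^k)$ by the earlier values of $F$, and combine the earlier changes of the Jacobian with the same weights. The error of the fit serves as $\mu_k$.

We use the abbreviations

$$F_k=F(x^k),\quad J_k=F'(x^k),\quad e_k=\|F_k\|,\quad Y_k=J_{k+1}-J_k,\quad s^k=\bar x^k-x^k .$$

Empty sums and maxima are zero.

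**Algorithm 2.1**

**Step 0:** Choose $\nu\in(0,1]$, $\kappa\ge0$ and $x^0$. Set $k:=0$.

**Step 1:** Evaluate $F_k$ and $J_k$. Stop if $F_k=0$. Otherwise set $\lambda_k=(k+1)e_k^{1+\nu}$.

**Step 2:** Compute $\mu_k>0$ and the minimizer $w^k$ in

$$\mu_k^2=\lambda_k^2+\min_{w}\Bigg\{\Big\|F_k-\sum_{j<k}w_jF_j\Big\|^2+\sum_{j<k}\lambda_j^2w_j^2\Bigg\}. \tag{2.3}$$

**Step 3:** Set $Z_k=\sum_{j<k}w^k_jY_j$ and $K_k=1+\max_{j<k}\|Y_j\|/e_j$. If $\|Z_k\|\le K_ke_k$, set $A_k=J_k+\frac12Z_k$. Otherwise set $A_k=J_k$.

**Step 4:** Find $d^k$ satisfying (1.2) with $\|r^k\|\le\kappa\mu_ke_k$. Set $x^{k+1}=x^k+d^k$ and $k:=k+1$, and go to Step 1. □

The work added to the ILMM consists of a least squares problem in $k$ unknowns, a combination of stored Jacobians, and two matrix norms. In the lemmas below we suppose that the algorithm does not stop. We first show that the correction does no harm under Assumption 2.1 alone.

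**Lemma 2.3** *Let Assumption 2.1 hold, and put $D=1/\gamma+\kappa+1$ and $\bar K=1+LD$. If $x^0$ is close enough to $x^*$, then $e_0\le1/4$, the sequence $\{x^k\}$ converges to a solution $\hat x$ with $\operatorname{rank}F'(\hat x)=q$, and for all $k$*

$$e_{k+1}\le\min\{Ce_k^2,\,e_k^{3/2}\},\quad\|d^k\|\le De_k,\quad\|x^k-\hat x\|\le2De_k,\quad K_k\le\bar K,\quad\mu_k\le2e_k .$$

**Proof:** The constants in this proof do not depend on $x^0$. Take $e_0\le1/4$, and suppose that $\|d^j\|\le De_j$ and $e_{j+1}\le e_j^{3/2}$ for all $j<k$. Then $e_{j+1}\le e_j/2$, so $x^0,\dots,x^k$ lie within $2De_0$ of $x^0$. For $x^0$ close to $x^*$, Lemma 2.1 applies throughout that ball, and $K_k\le\bar K$. Moreover,

$$\lambda_k\le(k+1)2^{-k\nu}e_0^\nu\,e_k\le e_k .$$

The choice $w=0$ in (2.3) now gives $\mu_k\le2e_k$.

For $k\ge1$, the triangle and Cauchy-Schwarz inequalities yield

$$e_k\le\Big\|F_k-\sum_{j<k}w^k_jF_j\Big\|+\sum_{j<k}|w^k_j|e_j\le\mu_k\Big(1+\sum_{j<k}\frac{e_j^2}{\lambda_j^2}\Big)^{1/2}\le\frac{2\mu_k}{e_{k-1}} .$$

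Hence $e_k^2/\mu_k\le2e_k/e_{k-1}\le2\sqrt{e_0}$. The bound $e_k^2/\mu_k\le2\sqrt{e_0}$ also holds for $k=0$, since $\mu_0\ge e_0$.

Step 3 ensures $\|A_k-J_k\|\le\bar Ke_k/2$. Thus Lemma 2.2 applies with $\alpha\le Ce_k$ and $\|\xi\|\le Ce_k^2$. It gives $\|F_k+A_kd^k\|\le Ce_k^2$ and

$$\|d^k-s^k\|\le Ce_k\Big(e_k+\frac{e_k^2}{\mu_k}\Big)+\frac{\|r^k\|}{\mu_k}. \tag{2.4}$$

For small $e_0$ we conclude that $\|d^k\|\le(1/\gamma+C\sqrt{e_0}+\kappa)e_k\le De_k$ and

$$e_{k+1}\le\|F_k+A_kd^k\|+\|A_k-J_k\|\,\|d^k\|+\tfrac L2\|d^k\|^2\le Ce_k^2\le e_k^{3/2}.$$

This closes the induction. Since $\sum_{j\ge k}\|d^j\|\le2De_k$, the sequence converges to a solution $\hat x$ with $\|x^k-\hat x\|\le2De_k$. Lemma 2.1 gives the rank. □

In particular, $e_k$, $\operatorname{dist}(x^k,X^*)$ and $\|x^k-\hat x\|$ agree up to constant factors. The faster rate requires two more conditions, with the same $\nu$ as in the algorithm.

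**Assumption 2.2** *$F$ is twice differentiable on $B(x^*,b_1)$, and $F''$ is Hölder continuous there with exponent $\nu$.*

**Assumption 2.3** *The residuals satisfy $\|r^k\|\le\kappa\mu_ke_k^{1+\nu}$ for all $k$.*

Since $\mu_k\ge e_k^{1+\nu}\ge e_k^2$, Assumption 2.3 holds whenever $\|r^k\|\le\kappa e_k^4$. Under Assumption 2.2, the trapezoidal rule gives

$$F(x+h)=F(x)+\tfrac12\big(F'(x)+F'(x+h)\big)h+O(\|h\|^{2+\nu}). \tag{2.5}$$

For the rest of this section, constants may depend on the generated sequence. The next lemma shows that $\mu_k$ bounds the contraction factor of iteration $k$, up to a constant.

**Lemma 2.4** *Let Assumptions 2.1–2.3 hold, and let $x^0$ be as in Lemma 2.3. Then $e_{k+1}\le C\mu_ke_k$ for all $k$.*

**Proof:** Define

$$\bar Y_k=F'(\bar x^k)-J_k,\qquad\epsilon_k=\|A_k-J_k-\tfrac12\bar Y_k\|,\qquad T_k=1+\epsilon_k/\mu_k .$$

By (2.5) with $h=s^k$,

$$\|F_k+A_ks^k\|\le C(\epsilon_k+e_k^{1+\nu})e_k\le CT_k\mu_ke_k .$$

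We apply Lemma 2.2 with $\mu_k+\alpha\le Ce_k$. Together with Assumption 2.3, it gives

$$\|Y_k-\bar Y_k\|\le L\|d^k-s^k\|\le CT_ke_k^{1+\nu},\qquad\|F_k+A_kd^k\|\le CT_k\mu_ke_k. \tag{2.6}$$

Now (2.5) with $h=d^k$ yields

$$e_{k+1}\le\|F_k+A_kd^k\|+\big(\epsilon_k+\|Y_k-\bar Y_k\|\big)\|d^k\|+Ce_k^{2+\nu}\le CT_k\mu_ke_k .$$

It remains to prove that $\{T_k\}$ is bounded.

Let $\hat J=F'(\hat x)$, with Moore-Penrose inverse $\hat J^+$. Both $x^k$ and $\bar x^k$ lie within $Ce_k$ of $\hat x$. Hence $\hat Js^k=-F_k+O(e_k^2)$, and by Lemma 2.1 the vector $s^k$ lies within $Ce_k^2$ of the range of $\hat J^T$. Therefore $s^k=-\hat J^+F_k+O(e_k^2)$.

Define the linear map $\Lambda:\mathbb R^m\to\mathbb R^{m\times n}$ by $\Lambda v=-F''(\hat x)[\hat J^+v]$. By Assumption 2.2 and (2.6),

$$\bar Y_k=\Lambda F_k+O(e_k^{1+\nu}),\qquad Y_k=\Lambda F_k+O(T_ke_k^{1+\nu}).$$

Put $U_k=1+\sum_{j<k}T_j^2/(j+1)^2$. From (2.3) and the Cauchy-Schwarz inequality we obtain

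$$\|Z_k-\bar Y_k\|\le C\Big\|F_k-\sum_{j<k}w_j^kF_j\Big\|+Ce_k^{1+\nu}+C\sum_{j<k}\lambda_j|w_j^k|\frac{T_j}{j+1}\le C\mu_k\sqrt{U_k}. \tag{2.7}$$

We claim that $\epsilon_k\le\bar K\|Z_k-\bar Y_k\|$ for all large $k$. There are two cases in Step 3.

Case (i): $\|Z_k\|\le K_ke_k$. Then $\epsilon_k=\frac12\|Z_k-\bar Y_k\|$, and the claim holds.

Case (ii): $\|Z_k\|>K_ke_k$. The sequence $\{K_k\}$ is nondecreasing and bounded, so for large $k$

$$\|Y_k\|\le(K_{k+1}-1)e_k\le(K_k-\tfrac34)e_k .$$

Moreover, (2.4), Assumption 2.3 and $e_k^2/\mu_k\le1/(k+1)$ show that $\|Y_k-\bar Y_k\|=o(e_k)$. Thus $\|\bar Y_k\|\le(K_k-\frac12)e_k$ for large $k$. It follows that $\|Z_k-\bar Y_k\|\ge e_k/2$, whereas $\epsilon_k=\frac12\|\bar Y_k\|\le\bar Ke_k/2$. This proves the claim.

By the claim and (2.7), $T_k^2\le CU_k$ for large $k$. Then $U_{k+1}\le(1+C/(k+1)^2)U_k$, so $\{U_k\}$ and $\{T_k\}$ are bounded. □

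A single $\mu_k$ may be large relative to the rate we want, because $F_k$ may point in a direction that recent iterates have not explored. However, the vectors $F_k$ lie close to a subspace of dimension $q$, and this limits the product of the $\mu_k$.

**Lemma 2.5** *Under the hypotheses of Lemma 2.3, $\mu_k=o(e_k)$, and for $k\ge q$*

$$\prod_{j=0}^k\mu_j\le C\,(k+1)!\,\prod_{j=0}^ke_j\prod_{j=0}^{k-q}e_j^{\nu}. \tag{2.8}$$

**Proof:** For $j<k$, take $w_j=e_k/e_j$ and all other weights zero in (2.3). This gives

$$\frac{\mu_k}{e_k}\le\frac{\lambda_k}{e_k}+\frac{\lambda_j}{e_j}+\Big\|\frac{F_k}{e_k}-\frac{F_j}{e_j}\Big\| .$$

We have $\lambda_k/e_k\to0$. Hence $\mu_k/e_k\to0$ along every subsequence on which the unit vectors $F_k/e_k$ converge. By compactness, $\mu_k=o(e_k)$.

Next, let $i_0,\dots,i_k$ be the standard basis of $\mathbb R^{k+1}$. By (2.3), $\mu_j$ is the distance from the vector $(F_j,\lambda_ji_j)$ to the span of the vectors $(F_l,\lambda_li_l)$ with $l<j$. So $\prod_{j\le k}\mu_j^2$ is the Gram determinant of these $k+1$ vectors. Let $V$ have the columns $F_j/\lambda_j$, $0\le j\le k$, and let $\sigma_1\ge\dots\ge\sigma_m$ be its singular values, padded with zeros if necessary. Then

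$$\prod_{j=0}^k\mu_j^2=\det(I+V^TV)\prod_{j=0}^k\lambda_j^2=\prod_{l=1}^m(1+\sigma_l^2)\prod_{j=0}^k\lambda_j^2. \tag{2.9}$$

Recall that $\sigma_l$ is at most the Frobenius distance from $V$ to any matrix of rank less than $l$. For $l\le q$, we compare $V$ with the matrix that keeps its last $l-1$ columns and is zero elsewhere. This gives

$$\sigma_l^2\le\sum_{j\le k-l+1}\frac{e_j^{-2\nu}}{(j+1)^2}\le2e_{k-l+1}^{-2\nu}.$$

For $l>q$, we project the columns onto the range of $F'(\hat x)$, which has dimension $q$. Since $F_j=F'(\hat x)(x^j-\hat x)+O(e_j^2)$, we get $\sigma_l^2\le C\sum_je_j^4/\lambda_j^2\le C$. Therefore

$$\prod_{l=1}^m(1+\sigma_l^2)\le C\prod_{j=k-q+1}^ke_j^{-2\nu}.$$

Inserting this and $\lambda_j=(j+1)e_j^{1+\nu}$ into (2.9) proves (2.8). □

We can now prove the main theorem.

**Theorem 2.1** *Let Assumption 2.1 hold with $q=\operatorname{rank}F'(x^*)\ge1$, and let $x^0$ be close enough to $x^*$. Then Algorithm 2.1 either stops at a solution or generates a sequence that converges Q-quadratically to a solution $\hat x$. In the latter case, if Assumptions 2.2 and 2.3 also hold, then*

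$$\|x^{k+1}-\hat x\|=o\big(\|x^k-\hat x\|^2\big),$$

*and there is $c>0$ such that*

$$\operatorname{dist}(x^k,X^*)\le\|x^k-\hat x\|\le\exp(-c\,\tau^k)$$

*for all large $k$, where $\tau=\tau(q,\nu)>2$ is given by (1.4).*

**Proof:** The quadratic rate follows from Lemma 2.3. Lemmas 2.4 and 2.5 give $e_{k+1}=o(e_k^2)$, which is the superquadratic rate.

For the R-order, put $a_k=-\log e_k>0$ and $S_k=a_0+\dots+a_k$. Multiply the inequalities $e_{j+1}/e_j\le C\mu_j$ for $j=0,\dots,k$, use (2.8), and take logarithms. For $k\ge q$ this gives

$$a_{k+1}\ge S_k+\nu S_{k-q}-Ck^2. \tag{2.10}$$

Since $S_{k+1}=S_k+a_{k+1}$, the numbers $\beta_k=S_k/\tau^k$ satisfy

$$\beta_{k+1}\ge\frac2\tau\beta_k+\frac{\nu}{\tau^{q+1}}\beta_{k-q}-Ck^2\tau^{-k}.$$

The two coefficients add up to one by (1.4). By induction, for $k\ge k_0\ge q$,

$$\beta_k\ge\min_{k_0-q\le j\le k_0}\beta_j-C\sum_{j\ge k_0}j^2\tau^{-j}\ge\tau^{-k_0}\big(S_{k_0-q}-Ck_0^2\big).$$

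Lemma 2.3 gives $S_k\ge(3/2)^ka_0$, so the right-hand side is positive for a large fixed $k_0$. Thus $\liminf S_k/\tau^k>0$, and (2.10) yields $\liminf a_k/\tau^k>0$. The assertion follows from $\|x^k-\hat x\|\le2De_k$. □

**Remark 2.2** The algorithm uses neither $q$, $\gamma$ nor $L$. Its steps satisfy $(J_k^TJ_k+e_kI)d^k+J_k^TF_k=O(e_k^2)$. They are therefore also steps of the ordinary ILMM with $\delta=1$, at the inexactness level of [10]. In this sense the algorithm selects, among the residuals known to preserve order two, residuals that raise the order.

## 3 Local Convergence with Shifted Jacobians

We now obtain a gain that does not decrease with the rank. Following King [11] and Werner [20], we predict the step with the previous Jacobian and evaluate the new Jacobian at the predicted midpoint. To handle rank deficiency, we regularize the two linear systems differently.

**Algorithm 3.1**

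**Step 0:** Choose $\kappa\ge0$ and $x^0$. Set $e_{-1}=1$, $z^0=x^0$ and $k:=0$.

**Step 1:** Evaluate $F_k$. Stop if $F_k=0$. Otherwise set $\mu_k=e_ke_{k-1}$.

**Step 2:** If $k\ge1$, find an approximate solution $h^k$ of

$$\left(A_{k-1}^TA_{k-1}+e_{k-1}I\right)h=-A_{k-1}^TF_k$$

with residual norm at most $\kappa e_{k-1}\mu_k$, and set $z^k=x^k+\frac12h^k$.

**Step 3:** Evaluate $A_k=F'(z^k)$. Find $d^k$ satisfying (1.2) with $\|r^k\|\le\kappa\mu_k^2$. Set $x^{k+1}=x^k+d^k$ and $k:=k+1$, and go to Step 1. □

**Theorem 3.1** *Let Assumption 2.1 hold, let Assumption 2.2 hold with $\nu=1$, and let $x^0$ be close enough to $x^*$. Then Algorithm 3.1 either stops at a solution or generates a sequence converging to a solution $\hat x$ with*

$$\|x^{k+1}-\hat x\|\le C\|x^k-\hat x\|^2\,\|x^{k-1}-\hat x\|\qquad(k\ge1).$$

*The R-order of this sequence is at least $1+\sqrt2$.*

**Proof:** The constants in this proof do not depend on $x^0$. Let $D=1/\gamma+\kappa+1$ and $e_0\le1$. Suppose that for all $j<k$

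$$\|z^j-x^j\|\le De_j,\qquad\|d^j\|\le De_j,\qquad e_{j+1}\le e_j/2. \tag{3.1}$$

Then all points generated so far lie within $2De_0$ of $x^0$, and $e_k^2\le\mu_k\le e_k$.

If $k\ge1$, we apply (2.1) to Step 2, with $\mu=e_{k-1}$, $\alpha\le Ce_{k-1}$ and $\|\xi\|\le Ce_{k-1}e_k$. It gives $\|h^k-s^k\|\le C\mu_k\le Ce_0e_k$. Hence, for small $e_0$,

$$\|z^k-x^k\|\le De_k,\qquad\|z^k-x^k-\tfrac12s^k\|\le C\mu_k. \tag{3.2}$$

Both inequalities also hold for $k=0$, where $z^0=x^0$ and $\mu_0=e_0$.

The midpoint rule reads $F(x+h)=F(x)+F'(x+\frac12h)h+O(\|h\|^3)$. With $h=s^k$ and (3.2), it gives $\|F_k+A_ks^k\|\le C\mu_ke_k$. We apply Lemma 2.2 to Step 3, with $\alpha\le Ce_k$, and obtain

$$\|d^k-s^k\|\le Ce_k^2+\kappa\mu_k,\qquad\|F_k+A_kd^k\|\le C\mu_ke_k .$$

The first bound shows that $\|d^k\|\le De_k$ for small $e_0$, and that $x^k+\frac12d^k$ lies within $C\mu_k$ of $z^k$. The midpoint rule with $h=d^k$ then gives

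$$e_{k+1}\le C\mu_ke_k=Ce_k^2e_{k-1}. \tag{3.3}$$

For small $e_0$ this is at most $e_k/2$, so (3.1) holds for all $j$.

As in Lemma 2.3, the sequence converges to a solution $\hat x$, and $\|x^k-\hat x\|$ agrees with $e_k$ up to constant factors. With $C$ from (3.3), the numbers $a_k=-\log(\sqrt C\,e_k)$ are eventually positive and satisfy $a_{k+1}\ge2a_k+a_{k-1}$. They therefore grow at least like a positive multiple of $(1+\sqrt2)^k$. □

## 4 Lower Bounds

This section shows that the orders above cannot be improved by any deterministic use of the same information.

A *method* generates query points $p^0=0,p^1,p^2,\dots$, each an arbitrary function of the answers received so far. A method that stops is regarded as repeating its last point. We consider two kinds.

- A *paired* method receives the value and the Jacobian at every $p^i$. Algorithm 2.1 is of this kind.
- An *alternating* method receives both at $p^0$, and afterwards the value for odd $i$ and the Jacobian for even $i$. Algorithm 3.1 is of this kind.

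For a $C^2$ function $g$ on $\mathbb R^q$, let $|g|_\nu$ be the largest of the supremum norms of $g$, $g'$, $g''$ and, if $\nu>0$, the $\nu$-Hölder constant of $g''$. For $0<\varepsilon\le1/2$, let

$$\mathcal F(q,\nu,\varepsilon)=\{G\in C^2(\mathbb R^q,\mathbb R^q):|G-\mathrm{id}|_\nu\le\varepsilon\}.$$

By the contraction principle, each such $G$ has a unique zero $\zeta$. It satisfies $\|\zeta\|\le\varepsilon$ and $\|G(x)\|\ge\frac12\|x-\zeta\|$. Thus Assumption 2.1, and Assumption 2.2 if $\nu>0$, hold with constants that are uniform over the class. The neighborhoods in Theorems 2.1 and 3.1 depend only on these constants, a bound on the Jacobian, and the parameters of the algorithms. For small $\varepsilon$ they therefore contain the starting point $0$ for every $G$ in the class.

The bounds below carry over to all $n,m\ge q$ through $F(x)=(G(x_1,\dots,x_q),0)$, whose Jacobian has rank $q$.

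We construct a difficult map in stages. Call a scalar function *invisible* at a query point if it vanishes there when the value is requested, and its gradient vanishes there when the Jacobian is requested. Start with $G_{-1}=\mathrm{id}$, $\zeta_{-1}=0$, and $u_j=1$ for $j<0$.

At stage $i\ge0$, we choose a smooth function $g_i$ that is invisible at $p^0,\dots,p^{i-1}$, and a number $u_i$, such that

$$0<u_i\le u_{i-1}/4,\qquad u_i\le\varepsilon2^{-i-4}Q(g_i),\qquad\text{where } Q(g_i):=\frac{|g_i(\zeta_{i-1})|}{|g_i|_\nu}. \tag{4.1}$$

Let $p^i$ be the query that follows the answers of $G_{i-1}$ at $p^0,\dots,p^{i-1}$. Choose a hyperplane $\Pi_i$ containing the at most $q$ points $p^j$ with $i-q<j\le i$. By moving along its normal, choose $\zeta_i$ with

$$\|\zeta_i-\zeta_{i-1}\|\le2u_i,\qquad\operatorname{dist}(\zeta_i,\Pi_i)\ge2u_i .$$

Finally, set

$$G_i(x)=G_{i-1}(x)-\frac{g_i(x)}{g_i(\zeta_i)}\,G_{i-1}(\zeta_i).$$

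**Lemma 4.1** *If (4.1) holds at stages $0,\dots,i$, then $G_i\in\mathcal F(q,\nu,\varepsilon)$, $G_i(\zeta_i)=0$, and*

$$\|p^j-\zeta_i\|\ge u_j\qquad(0\le j\le i). \tag{4.2}$$

*If (4.1) holds at all stages, then $G_i$ converges to some $G\in\mathcal F(q,\nu,\varepsilon)$. The method applied to $G$ generates the points $p^i$, and the zero $\zeta$ of $G$ satisfies $\|p^i-\zeta\|\ge u_i$ for all $i$.*

**Proof:** By induction, $\|G_{i-1}(\zeta_i)\|\le\frac32\|\zeta_i-\zeta_{i-1}\|\le3u_i$. By (4.1),

$$|g_i(\zeta_i)|\ge(2^{i+4}/\varepsilon-2)\,u_i|g_i|_\nu\ge2^{i+3}u_i|g_i|_\nu/\varepsilon .$$

So $G_i$ is well defined, vanishes at $\zeta_i$, and satisfies $|G_i-G_{i-1}|_\nu\le\varepsilon2^{-i-1}$. This proves membership in the class and convergence.

Since $\|\zeta_i-\zeta_j\|\le2(u_{j+1}+\dots+u_i)\le u_j$ and $p^j\in\Pi_j$, we get (4.2). Letting $i\to\infty$ gives the same bound for $\zeta=\lim\zeta_i$. By invisibility, $G$ and $G_{i-1}$ give the same answers at $p^0,\dots,p^{i-1}$, so the method generates the same points. □

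At stage $0$ we always take $g_0=1$, so any $u_0\le\varepsilon/16$ is allowed. Let $\ell_i$ be the affine function that vanishes on $\Pi_i$ and has $\ell_i(\zeta_i)=u_i$. Its gradient has norm at most $1/2$.

Fix a smooth function $\psi$ equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. At stage $i$ we write $\psi_\rho(x)=\psi((x-\zeta_{i-1})/\rho)$ for $0<\rho\le1$. Let $P$ be a product of $l\in\{1,2\}$ affine functions, each with gradient norm at most $2$ and absolute value at most $20\rho$ at $\zeta_{i-1}$. Rescaling by $\rho$ shows that

$$|P\psi_\rho|_\nu\le C\rho^{\,l-2-\nu}. \tag{4.3}$$

**Theorem 4.1** *Let $q\ge1$, $0\le\nu\le1$ and $0<\varepsilon\le1/2$. For every paired method there are $G\in\mathcal F(q,\nu,\varepsilon)$, with zero $\zeta$, and $M>0$ such that*

$$\|p^i-\zeta\|\ge\exp\big(-M\,\tau(q,\nu)^i\big)\qquad\text{for all } i .$$

*In particular, since $\tau(q,0)=2$, no paired method can guarantee an R-order above two under Assumption 2.1 alone.*

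**Proof:** Take $g_{i+1}=\ell_i^2\psi_\rho$ with $\rho=u_{i-q}$. This function and its gradient vanish at $p^j$ for $i-q<j\le i$, because these points lie on $\Pi_i$. They also vanish at the earlier points, by (4.2). By (4.3), $Q(g_{i+1})\ge u_i^2u_{i-q}^\nu/C$. Hence (4.1) holds with

$$u_{i+1}=c\,2^{-i}u_i^2u_{i-q}^\nu$$

for a small constant $c>0$.

The numbers $a_i=-\log u_i$ then satisfy $a_{i+1}\le2a_i+\nu a_{i-q}+C(i+1)$. Dividing by $\tau^{i+1}$ and using (1.4), we find

$$a_{i+1}\tau^{-i-1}\le\max_{j\le i}a_j\tau^{-j}+C(i+1)\tau^{-i}.$$

The last terms are summable, so $a_i\le M\tau^i$ for some $M$. Lemma 4.1 finishes the proof. □

An alternating method can choose where to evaluate the Jacobian, and the construction must respond to that choice.

**Theorem 4.2** *For every $t>1+\sqrt2$ there is $q_0$ with the following property. For $q\ge q_0$, $0<\varepsilon\le1/2$ and every alternating method, there are $G\in\mathcal F(q,1,\varepsilon)$, with zero $\zeta$, and $M>0$ such that*

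$$\|p^i-\zeta\|\ge\exp(-Mt^k)\qquad\text{for all } k\ge0 \text{ and } i\le2k+1 .$$

**Proof:** Choose $\eta\in(0,1/3]$ with $(1+4\eta)(1+\sqrt2)\le t$. Let $q\ge3$ be so large that $2^{-\lfloor(q-1)/2\rfloor}\le\eta$.

After each odd stage $i$, call an index $j\ge0$ *recent* if $j>i+1-q$. We maintain positive numbers $a,b$ and an affine function $\chi$ such that

$$\begin{gathered}
u_i=\exp(-a),\qquad\sqrt2\,b\le a\le3b,\qquad\chi(\zeta_i)=\exp(-b),\qquad\|\nabla\chi\|\le1,\\
\chi(p^j)=0\quad\text{for all recent even } j<i .
\end{gathered} \tag{4.4}$$

The number $a$ will at least double from one odd stage to the next.

To start, take $a$ large, $u_0=\exp(-a/3)$, $g_1=\ell_0^2\psi_1$, $u_1=\exp(-a)$ and $b=a/2$. Then (4.1) holds at stages $0$ and $1$, and a multiple of $\ell_0$ satisfies (4.4) for $i=1$.

Now suppose that (4.4) holds at an odd stage $i$. Put

$$\ell=\ell_i,\quad u=u_i,\quad\sigma=\exp(-b),\quad\theta=\exp(-\eta a),\quad\rho=u_{i+1-q}.$$

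The doubling of $a$ and the choice of $q$ give $\rho\ge\theta$. Hence $u\le\sigma\le\theta\le\rho$. By (4.2), a cutoff of radius at most $\rho$ makes a function invisible at all points whose index is not recent.

If the initial $a$ is large enough, then $2^i\theta$ is as small as we wish, uniformly in $i$. So at stages $i+1$ and $i+2$, a bound $Q(g)\ge v/C$ shows that every number up to $\theta v$ satisfies the second condition in (4.1).

At stage $i+1$, take $g_{i+1}=\ell\chi\psi_\rho$. It is invisible, because $\ell$ vanishes at all recent points and $\chi$ vanishes at those with even index. By (4.3), $Q(g_{i+1})\ge\theta u\sigma/C$. We set

$$u_{i+1}=\theta^2u\sigma .$$

Write $z=p^{i+1}$ for the new Jacobian query and $\zeta'=\zeta_{i+1}$. Both $\ell(\zeta')/u$ and $\chi(\zeta')/\sigma$ lie in $[0.99,1.01]$. In particular, the points $p^j$ with recent even $j<i$ are at distance at least $0.99\sigma$ from $\zeta'$. For stage $i+2$ we distinguish three cases.

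Case (i): $\|z-\zeta'\|\le\sigma/10$ and $|\ell(z)|\le3u/4$. Then $\chi(z)\ge0.89\sigma$. The affine function

$$\tilde\chi=\ell-\frac{\ell(z)}{\chi(z)}\chi$$

vanishes at all recent points of even index, including $z$. It satisfies $\|\nabla\tilde\chi\|\le2$ and $u/10\le\tilde\chi(\zeta')\le2u$. Hence $g_{i+2}=\ell_{i+1}\tilde\chi\psi_\rho$ is invisible, and $Q(g_{i+2})\ge\theta^3u^2\sigma/C$. We put

$$(\hat a,\hat b)=(2a+b,\;a).$$

Case (ii): $\|z-\zeta'\|>\sigma/10$. Take $g_{i+2}=\ell\psi_{\sigma/10}$. All Jacobian queries lie outside the cutoff, and $\ell$ vanishes at the recent value queries. So $g_{i+2}$ is invisible, and $Q(g_{i+2})\ge u\sigma^2/C$.

Case (iii): $\|z-\zeta'\|\le\sigma/10$ and $|\ell(z)|>3u/4$. Take

$$g_{i+2}=\ell\,\psi_{\sigma/5}-\frac{\ell^2\,\psi_\rho}{2\ell(z)} .$$

Each of the two terms is invisible at $p^0,\dots,p^i$. At $z$, both cutoffs equal one and have zero gradient, so $\nabla g_{i+2}(z)=\nabla\ell-\nabla\ell=0$. Moreover,

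$$g_{i+2}(\zeta')\ge0.99u\Big(1-\frac{1.01}{1.5}\Big)\ge\frac u4,\qquad|g_{i+2}|_1\le C\Big(\frac1{\sigma^2}+\frac1{u\theta}\Big).$$

Thus $Q(g_{i+2})\ge\theta\min\{u\sigma^2,u^2\}/C$.

In Cases (ii) and (iii) we put $\tilde\chi=\ell_{i+1}$ and

$$(\hat a,\hat b)=\big(2a+(2-\sqrt2)b,\;a+b\big).$$

Since $a\ge\sqrt2\,b$, this choice gives $\hat a\ge\max\{a+2b,\,2a\}$.

In all three cases, therefore,

$$Q(g_{i+2})\ge\theta^3\exp(-\hat a)/C,\qquad\tilde\chi(\zeta')\ge\theta^2\exp(-\hat b),\qquad\hat a\ge2a\ge\hat b\ge a .$$

Set $(a',b')=(1+4\eta)(\hat a,\hat b)$ and $u_{i+2}=\exp(-a')$. Then $u_{i+2}\le\theta^8\exp(-\hat a)\le u_{i+1}/4$, so (4.1) holds. Furthermore,

$$\tilde\chi(\zeta_{i+2})\ge(\theta^2-4\theta^8)\exp(-\hat b)\ge2\theta^4\exp(-\hat b)\ge2\exp(-b').$$

Hence the multiple of $\tilde\chi$ with value $\exp(-b')$ at $\zeta_{i+2}$ has gradient norm at most one. It serves as the new $\chi$.

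The inequalities $\sqrt2\,b'\le a'\le3b'$ are immediate in Case (i). In the other cases they follow from $\hat a\le2\hat b$ and

$$\hat a-\sqrt2\,\hat b=(2-\sqrt2)(a-\sqrt2\,b)\ge0 .$$

So (4.4) holds at stage $i+2$, and $a'\ge2a$.

Finally, direct substitution shows that in every case

$$a'+(\sqrt2-1)b'=(1+4\eta)(1+\sqrt2)\big(a+(\sqrt2-1)b\big).$$

Consequently $-\log u_{2k+1}\le Mt^k$ for some $M$. Since $\{u_i\}$ is decreasing, Lemma 4.1 gives the assertion. □

## 5 Concluding Remarks

Under a local error bound, one value and one Jacobian per iteration suffice for an order above two as soon as $F''$ is Hölder continuous. If both are evaluated at the iterate, the best R-order that a deterministic method can guarantee is the root of (1.4). It depends on the rank of the Jacobian and not on the number of equations or unknowns. If $F''$ is Lipschitz and the evaluations alternate between freely chosen points, the best order valid for all ranks is $1+\sqrt2$.

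The results are local and assume exact arithmetic, and we have not tested the algorithms numerically. Algorithm 2.1 stores all earlier Jacobians, although only $O(\log\log(1/\epsilon))$ iterations are needed to reach accuracy $\epsilon$. The tolerances that give the higher orders are stricter than the one that gives order two in [10].

Two questions are left open here: the best order of paired methods when $F$ has more derivatives, and the exact best order of alternating methods for a fixed rank.

## References

[1] D. G. Anderson, Iterative procedures for nonlinear integral equations, *Journal of the ACM* 12 (1965) 547-560.

[2] R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, *Mathematical Programming* 137 (2013) 155-165.

[3] M. J. Colbrook, Adversarial Wronskians: A proof of the Kung-Traub conjecture, arXiv:2610.40660 (2026).

[4] H. Dan, *Convergence Properties of the Inexact Levenberg-Marquardt Method under Local Error Bound Conditions*, thesis, Graduate School of Informatics, Kyoto University (February 2001).

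[5] H. Dan, N. Yamashita and M. Fukushima, Convergence properties of the inexact Levenberg-Marquardt method under local error bound conditions, *Optimization Methods and Software* 17 (2002) 605-626.

[6] J. Fan, The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence, *Mathematics of Computation* 81 (2012) 447-466.

[7] J. Fan, A Shamanskii-like Levenberg-Marquardt method for nonlinear equations, *Computational Optimization and Applications* 56 (2013) 63-80.

[8] J. Fan and J. Pan, On the convergence rate of the inexact Levenberg-Marquardt method, *Journal of Industrial and Management Optimization* 7 (2011) 199-210.

[9] J. Fan and Y. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing* 74 (2005) 23-39.

[10] A. Fischer, P. K. Shukla and M. Wang, On the inexactness level of robust Levenberg-Marquardt methods, *Optimization* 59 (2010) 273-287.

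[11] R. F. King, Tangent methods for nonlinear equations, *Numerische Mathematik* 18 (1972) 298-304.

[12] T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Annals of Statistics* 10 (1982) 154-166.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[15] R. B. Schnabel and P. D. Frank, Tensor methods for nonlinear equations, *SIAM Journal on Numerical Analysis* 21 (1984) 815-843.

[16] B. Symoens, M. Rahimi and M. Ahookhosh, Inexact Levenberg-Marquardt methods under Hölder metric subregularity, arXiv:2507.16461 (2025).

[17] J. F. Traub, *Iterative Methods for the Solution of Equations* (Prentice-Hall, Englewood Cliffs, 1964).

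[18] H. Wang and J. Fan, Convergence properties of inexact Levenberg-Marquardt method under Hölderian local error bound, *Journal of Industrial and Management Optimization* 17 (2021) 2265-2275.

[19] K. Welzel and R. A. Hauser, Approximating higher-order derivative tensors using secant updates, arXiv:2301.11678 (2023).

[20] W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, *Numerische Mathematik* 32 (1979) 333-342.

[21] H. Woźniakowski, Maximal stationary iterative methods for the solution of operator equations, *SIAM Journal on Numerical Analysis* 11 (1974) 934-949.

[22] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing Supplementum* 15 (2001) 239-249.
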